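\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}

\title{Mining Sequential Patterns in Database Graphs from Smaller Samples\\
\large Tight Bounds at High Accuracy and a Balancing-based Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A database graph stores a transaction database at each vertex, so its paths generate a huge collection of transaction sequences. Lei, Chu and Wang estimate the frequencies of all length-$l$ sequential patterns within $\eps$, with probability $1-\delta$, from $O(|I|(l+1)\ln(2/\delta)/(a\eps^2))$ weighted sample sequences. Here $I$ is the set of items, and $a\le1$ measures how evenly the sequences are spread over the paths. VC-dimension bounds improve the numerator but keep the factor $\eps^{-2}$. In this paper we obtain the same guarantee, again with an unbiased estimator, from fewer sequences. Suppose that transactions have at most $d\ge2$ items, and put $L=d(l+1)$. Our sample has size
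\[
O\big((2^d-1)^{(l+1)/2}L^{-1/4}/\eps\big),
\]
regardless of $|I|$, $a$ and $\delta$. We prove that this is optimal up to an absolute constant, for all $d$ and $l$ and all sufficiently small $\eps$. The size is also at most $O(L/\eps^2)$, and it is below this by a factor superpolynomial in $L$ once $\ln(1/\eps)\ge L^{1/3}\ln^2L$. The main tool is a packing bound for the supports of sequential patterns.

\medskip\noindent\textbf{Keywords} Database Graph $\cdot$ Sequential Pattern Mining $\cdot$ Weighted Sampling $\cdot$ Discrepancy
\end{abstract}

\section{Introduction}\label{sec:intro}

The vertices of a network often carry whole collections of records: a user has posts, a paper has topics, and an airport has routes. Lei, Chu and Wang~\cite{LCW18,Lei20} model such a network as a \emph{database graph}. Following a path and choosing one transaction at each vertex gives a transaction sequence. Patterns shared by many of these sequences describe how content changes along the edges.

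There are too many sequences to list, so the patterns are mined from a sample. The main theorem of~\cite{LCW18} states that a weighted sample of
\begin{equation}\label{eq:old}
\frac{12|I|(l+1)+12}{\eps^2a}\ln\frac2\delta
\end{equation}
sequences estimates all pattern frequencies within $\eps/2$ with probability $1-\delta$. Here $a$ is the average number of sequences on a path divided by the maximum number. With exactly uniform draws, the VC-dimension method~\cite{RU14,SRZ20,STV20} lowers this to $O((L+\ln(1/\delta))/\eps^2)$, where $L=d(l+1)$ and $d$ bounds the transaction length.

No analysis of independent draws can remove the factor $\eps^{-2}$, since a single pattern of frequency $1/2$ requires it. The factor is expensive, because separating patterns with close frequencies calls for a small $\eps$. However, the mining step does not need the sequences to be independent. We therefore ask how small a weighted sample with the same guarantee can be. Write
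\[
\Lambda=(2^d-1)^{l+1},\qquad W=\Lambda/\sqrt L,\qquad t=\ln(1/\eps)/L .
\]
Our contributions are as follows, and Table~\ref{tab:compare} compares them with earlier bounds.

First, we give an unbiased sampler whose output has $O(\min\{\sqrt W/\eps,\ L/\eps^2\})$ sequences on every directed graph (Theorem~\ref{thm:main}). For fixed $d$ and $l$, this is the square root of the earlier sample size. The sampler draws a pool, whose size is at most a constant times~\eqref{eq:old}, and then discards most of it while balancing the weights of the rest.

Second, we show that $\Omega(\sqrt W/\eps)$ sequences are necessary whenever $\eps\le(2L)^{-L}$, however they are selected and weighted (Theorem~\ref{thm:lower}). The optimal size at high accuracy is thus $\Theta(\sqrt W/\eps)$, with constants independent of $d$ and $l$.

Third, we treat moderate accuracy, where $\sqrt W/\eps$ exceeds $L/\eps^2$. If $L^{1/3}\ln^2L\le\ln(1/\eps)\le L$, our sample has size $O(L\eps^{-2+\theta})$ with $\theta=\Omega(\sqrt t/\ln(e/t))$. A second lower bound shows that the exponent of $1/\eps$ tends to $2$ exactly when $t\to0$ (Corollary~\ref{cor:opt}).

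Last, for acyclic graphs, such as citation networks, we avoid the pool altogether and attain the error bound with probability one (Theorem~\ref{thm:dag}).

\begin{table}[ht]
\centering\small
\caption{Sample sizes for estimating all frequencies within $\eps$, up to absolute constants.}\label{tab:compare}
\begin{tabular}{|l|l|l|}
\hline
Method & Size & Range\\\hline
Two-step sampling~\cite{LCW18} & $|I|(l+1)\ln(2/\delta)/(a\eps^2)$ & all $\eps$\\
VC-dimension~\cite{RU14,SRZ20,STV20} & $(L+\ln(1/\delta))/\eps^2$ & all $\eps$\\
Halving with the Beck--Fiala bound of~\cite{GFL26} & $\sqrt\Lambda/\eps$ & all $\eps$\\\hline
Theorem~\ref{thm:main} & $\min\{\sqrt\Lambda L^{-1/4}/\eps,\ L/\eps^2\}$ & all $\eps$\\
Theorem~\ref{thm:main} & $L\eps^{-2+\theta}$ & $L^{1/3}\ln^2L\le\ln(1/\eps)\le L$\\
Lower bound, Theorem~\ref{thm:lower} & $\sqrt\Lambda L^{-1/4}/\eps$ & $\eps\le(2L)^{-L}$\\\hline
\end{tabular}
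\end{table}

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:prob} states the problem, proves the lower bounds and describes a baseline. Section~\ref{sec:method} develops the sampler and bounds its size, and Section~\ref{sec:con} concludes.

\section{Related Work}\label{sec:related}

Our problem lies between sequential pattern mining and the theory of sampling.

\subsection{Sequential Pattern Mining}

Agrawal and Srikant~\cite{AS95} introduced sequential patterns, and PrefixSpan~\cite{Pei01} is a standard algorithm for mining them from an explicit database. Campagna and Pagh~\cite{CP10} sampled label sequences from the paths of an acyclic graph. Lei et al.~\cite{LCW18,Lei20} allowed a database at every vertex. We keep their notion of frequency and their use of weights.

\subsection{Sampling Methods}

Toivonen~\cite{Toi96} analyzed sampling for frequent itemsets. Chakaravarthy et al.~\cite{CPS09} replaced the number of items in such bounds by the transaction length, and Riondato and Upfal~\cite{RU14} refined this through the VC-dimension. Servan-Schreiber et al.~\cite{SRZ20} and Santoro et al.~\cite{STV20} carried the approach over to sequences. Smaller bounds are known when only the top $k$ itemsets are wanted~\cite{PRUV10,San}. All these worst-case bounds are quadratic in $1/\eps$. Liberty et al.~\cite{LMTU16} showed that uniform sampling is an essentially optimal itemset sketch when $1/\eps$ is polynomial in the number of items. Our gains occur outside that range.

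Discrepancy theory produces dependent samples by repeated halving~\cite{MWW93}, an idea that Br\"onnimann et al.~\cite{EASE03} applied to item frequencies. A transaction sequence contains at most $\Lambda$ patterns. Halving with the Beck--Fiala theorem~\cite{BF81} therefore gives size $O(\Lambda/\eps)$, and the recent proof of the Beck--Fiala conjecture by Guo, Fang and Lu~\cite{GFL26} gives $O(\sqrt\Lambda/\eps)$, even with equal weights. The latter is the best bound for an unrestricted item set that we can derive from general results. It improves on independent sampling only when $\ln(1/\eps)=\Omega(L)$. For weighted samples we show that it is too large by a factor $L^{1/4}$, and that no further factor can be saved at high accuracy. When $|I|$ is close to $d$, the subcube bounds of Matou\v{s}ek et al.~\cite{MNT20} give a better prefactor; our lower bound uses many items.

We borrow several techniques. Partial coloring is used in the algorithmic form of~\cite{LM15,LRR17}. Reis and Rothvoss~\cite{RR20} used it to sparsify by reweighting, and Matou\v{s}ek~\cite{Mat95} combined it with packing bounds and chaining. Lemma~\ref{lem:subspace} adapts the set-shrinking idea of Babai et al.~\cite{BFS86}. Diakonikolas et al.~\cite{DKR25} combined a similar decomposition with low-degree polynomials to learn disjunctions, also with exponent $1/3$. Spectral lower bounds for conjunction queries appear in~\cite{KRSU10}.

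\section{Problem Definition and Baseline}\label{sec:prob}

We first fix the notation. We then prove the lower bounds and analyze independent sampling.

\subsection{Problem Definition}

A \emph{transaction} is a subset of the item set $I$ with a unique identifier. A \emph{database graph} $G$ is a directed graph $(V,E)$ with a set $\mathcal T_v$ of transactions at each vertex $v$. Fix $l\ge1$ and put $h=l+1$. A \emph{transaction sequence} consists of a simple path $\langle v_1,\dots,v_h\rangle$ and transactions $T_p\in\mathcal T_{v_p}$ for $1\le p\le h$. The set $D_l$ of all transaction sequences is assumed to be nonempty.

A \emph{pattern} is a list $s=\langle X_1,\dots,X_h\rangle$ of nonempty itemsets. A sequence $\tau$ \emph{contains} $s$ if $X_p\subseteq T_p$ for every $p$. The \emph{frequency} $f(s)$ is the fraction of $D_l$ that contains $s$. In set operations we treat $s$ as $\{(p,i):i\in X_p\}$, and $\tau$ likewise, so containment reads $s\subseteq\tau$. Sequences with different identifiers remain distinct.

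Let $d\ge2$ bound the number of items in a transaction. For the upper bounds we assume that every transaction has exactly $d$ items. Padding with new items achieves this and changes no original frequency. Every sequence then has $L=dh$ elements and contains exactly $\Lambda=(2^d-1)^h$ patterns. Empty itemsets can be allowed in patterns by adding one common item to all transactions.

A \emph{sample} $S$ is a subset of $D_l$ with positive weights $w(\tau)$ of sum $1$. Its \emph{size} is $|S|$, and its estimator is
\[
\hat f_S(s)=\sum_{\tau\in S,\ s\subseteq\tau}w(\tau).
\]
It is \emph{$\eps$-accurate} if $|\hat f_S(s)-f(s)|\le\eps$ for every pattern $s$.

\begin{problem}
Given $G$, $l$ and $0<\eps<1$, find a small $\eps$-accurate sample. Let $m^*(d,l,\eps)$ be the least size that suffices for all graphs whose transactions have at most $d$ items.
\end{problem}

An $\eps$-accurate sample solves the top-$k$ problem approximately, for all $k$ at once. Indeed, the $k$-th largest estimate is within $\eps$ of the $k$-th largest frequency $f_{(k)}$. So the $k$ patterns with the largest estimates all have frequency at least $f_{(k)}-2\eps$, and they include every pattern of frequency above $f_{(k)}+2\eps$.

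\begin{example}
For $d=5$ and $l=1$ we have $L=10$, $\Lambda=961$ and $\sqrt W<18$. Apart from absolute constants, we compare $18/\eps$ with $10/\eps^2$.
\end{example}

\subsection{Hardness of Finding Small Samples}

We use the following case of restricted invertibility.

\begin{theorem}[{Spielman and Srivastava~\cite[Theorem 2]{SS12}}]\label{thm:ss}
Let $\Pi$ be an orthogonal projection of rank $R$ on $\mathbb R^Q$. There is a set of $\lfloor R/4\rfloor$ coordinates such that $\|\Pi\xi\|_2^2\ge\frac R{4Q}\|\xi\|_2^2$ for every $\xi$ supported on that set.
\end{theorem}

Call the elements of $[h]\times[d]$ \emph{slots}, and the sets $\{p\}\times[d]$ \emph{rows}.

\begin{lemma}\label{lem:hard}
Let $K$ be a set of slots and $K^c$ its complement. Let $\mathcal J$ be a family of $M$ subsets of $K$, each of size $r$, such that $J\cup K^c$ meets every row for each $J\in\mathcal J$. Let $q\ge2$ be an integer with $R=M(q-1)^r\ge4$. If $\eps<q^{-r}(2M)^{-1/2}$, then $m^*(d,l,\eps)>R/8$. This holds even if arbitrary real weights are allowed.
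\end{lemma}

\begin{proof}
Take $I=[d]\times[q]$. Extend each word $z\in[q]^K$ by the value $1$ on $K^c$, and associate with it the sequence whose $p$-th transaction is $\{(j,z_{p,j}):j\in[d]\}$. For $J\in\mathcal J$ and $\zeta\in[q]^J$, the items that prescribe $\zeta$ on $J$ and $1$ on $K^c$ form a pattern. The sequence of $z$ contains this pattern exactly when $z|_J=\zeta$. Let $e_{J,\zeta}\in\mathbb R^{[q]^K}$ be the indicator of this condition, and put $Q=q^{|K|}$.

View $\mathbb R^{[q]^K}$ as a tensor product of copies of $\mathbb R^q$. Let $H_J$ be the product of the zero-sum subspaces at the slots of $J$ and the constant subspaces at the other slots of $K$. The spaces $H_J$ are mutually orthogonal and have dimension $(q-1)^r$. Let $\Pi_J$ project onto $H_J$, so that $\Pi=\sum_J\Pi_J$ is a projection of rank $R$. For fixed $J$, the vectors $e_{J,\zeta}$ are orthogonal, have squared norm $Q/q^r$, and span a space containing $H_J$. Hence every $\xi$ satisfies
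\begin{equation}\label{eq:energy}
\sum_{J,\zeta}\langle\xi,e_{J,\zeta}\rangle^2\ge\frac Q{q^r}\sum_J\|\Pi_J\xi\|_2^2=\frac Q{q^r}\|\Pi\xi\|_2^2 .
\end{equation}

Choose $N=\lfloor R/4\rfloor$ words by Theorem~\ref{thm:ss}. Let $G$ consist of $N$ disjoint paths of length $l$ that carry their sequences, with one transaction per vertex. A sample of size at most $R/8$ omits at least $N/2$ of these sequences. Let $\xi$ be its weight vector minus the uniform distribution on the $N$ words. Then $\|\xi\|_2^2\ge1/(2N)\ge2/R$, so $\|\Pi\xi\|_2^2\ge1/(2Q)$.

The left side of~\eqref{eq:energy} is a sum of $Mq^r$ squared estimation errors, and it is at least $1/(2q^r)$. One of these errors is therefore at least $q^{-r}(2M)^{-1/2}>\eps$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $d\ge2$ and $l\ge1$. The following bounds hold, even for arbitrary real weights.
\begin{enumerate}
\item[(i)] If $\eps\le(2L)^{-L}$, then $m^*(d,l,\eps)\ge\sqrt W/(203\,\eps)$.
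\item[(ii)] If $1\le\ln(1/\eps)\le e^{-4}L$, then $m^*(d,l,\eps)\ge\eps^{-2+6/\ln(1/t)}/128$.
\end{enumerate}
\end{theorem}

\begin{proof}
A uniformly random nonempty subset $X$ of $[d]$ satisfies
\begin{equation}\label{eq:moments}
\E|X|=\frac{2^d}{2^d-1}\cdot\frac d2\le\frac{2d}3,\qquad
\operatorname{Var}|X|\le\E\Big(|X|-\frac d2\Big)^2\le\frac{2^d}{2^d-1}\cdot\frac d4\le\frac d3 .
\end{equation}

(i) Let $K$ contain all slots. There are $\Lambda$ sets of slots that meet every row. By~\eqref{eq:moments} and Chebyshev's inequality, at least two thirds of them have size within $\sqrt L$ of the mean. At most $3\sqrt L$ sizes are involved, so some size $r$ is shared by $M\ge W/5$ sets. Let $\mathcal J$ consist of these sets, and note that $2\le r\le L$ and $L\ge4$.

Let $q$ be the largest integer with $q^r\sqrt{2M}<1/\eps$. Since $L^r\sqrt{2M}\le L^L2^{(L+1)/2}<(2L)^L$, we have $q\ge L$. In particular $R=M(q-1)^r\ge4$. Moreover,
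\[
\Big(\frac{q-1}{q+1}\Big)^r\ge\Big(\frac{L-1}{L+1}\Big)^L\ge\Big(\frac35\Big)^4>\frac18 .
\]
By the maximality of $q$, we obtain $R\ge M/(8\eps\sqrt{2M})\ge\sqrt{W/10}/(8\eps)$. Lemma~\ref{lem:hard} gives (i), because $64\sqrt{10}<203$.

(ii) Put $x=\ln(1/\eps)$, $q=2$, $K=[h]\times[d-1]$ and $r=\lceil4x/\ln(1/t)\rceil\le2x$. The set $K^c$ meets every row. Also $|K|/r\ge1/(4t)\ge t^{-1/2}$, so $\binom{|K|}r\ge t^{-r/2}\ge\eps^{-2}$.

Let $M_0=4^{-r}\eps^{-2}/2$. If $M_0>4$, apply Lemma~\ref{lem:hard} to any $M=\lceil M_0\rceil-1$ subsets of $K$ of size $r$. It gives $m^*>M/8\ge M_0/16$. If $M_0\le4$, then $m^*\ge1>M_0/16$. Finally, $4^{-r}\ge\frac14\eps^{6/\ln(1/t)}$, since $4\ln4<6$.
\end{proof}

Part (ii), with a small constant $t$, shows that every bound of the form $F(L)\eps^{-p}$ with fixed $p<2$ must have $F(L)=e^{\Omega(L)}$. An exponential prefactor such as $\sqrt W$ is thus unavoidable.

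\subsection{Baseline}

The baseline draws sequences independently and uniformly from $D_l$. The path sampler of~\cite{LCW18} normalizes by the number of vertices at a given distance. This need not equal the number of paths when two paths reach the same vertex. To cover all directed graphs, we instead use color coding~\cite{AYZ95} with rejection, in the manner of~\cite{AR02}. Running times count arithmetic operations.

\begin{lemma}\label{lem:pool}
A uniform element of $D_l$ can be drawn in expected time $2^{O(h)}\operatorname{poly}(|G|)$. With probability at least $1-\delta$, the empirical distribution of $O((L+\ln(1/\delta))/\eps^2)$ independent draws is $(\eps/2)$-accurate.
\end{lemma}

\begin{proof}
By~\cite{NSS95}, we can construct in the stated time a list of $2^{O(h)}\log|V|$ maps $\varphi:V\to[h]$ such that each $h$-subset of $V$ is mapped injectively by one of them. For $B\subseteq[h]$ with $\varphi(v)\in B$, let $c_\varphi(B,v)$ count the transaction sequences on paths that end at $v$, have $|B|$ vertices and use every color of $B$. Set it to zero if $\varphi(v)\notin B$. Then $c_\varphi(\{\varphi(v)\},v)=|\mathcal T_v|$, and for larger $B$,
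\[
c_\varphi(B,v)=|\mathcal T_v|\sum_{(u,v)\in E}c_\varphi(B\setminus\{\varphi(v)\},u).
\]
Tracing this recurrence backwards draws a uniform pair $(\varphi,\tau)$ in which $\varphi$ is injective on the path of $\tau\in D_l$. Accept if $\varphi$ is the first map in the list with this property, and otherwise repeat. Each $\tau$ belongs to exactly one accepted pair, so the output is uniform. The expected number of trials is at most the length of the list.

If the patterns shatter $\nu$ sequences, each of these sequences contains at least $2^{\nu-1}$ patterns. Since $\Lambda<2^L$, the VC-dimension is at most $L$. For VC-dimension $\nu$, a total of $O((\nu+\ln(1/\delta))/\eps^2)$ draws estimates all probabilities within $\eps/2$ with probability $1-\delta$~\cite{LLS01}.
\end{proof}

\section{A Balancing-based Sampling Method}\label{sec:method}

Our method repeatedly removes a tenth of the current sample and moves the freed weight to other sequences. We describe this step, show that it introduces no bias, control its error, and then bound the final size.

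\subsection{A Draw-and-Reduce Framework}

Let $S$ be the current sample and $n=|S|$. The \emph{support} of a pattern is $A_s=\{\tau\in S:s\subseteq\tau\}$. Functions on $S$ are regarded as vectors in $\mathbb R^n$, with the unweighted Euclidean norm. We rely on the following deterministic version of the theorem of Lovett and Meka~\cite{LM15}.

\begin{theorem}[{Levy, Ramadas and Rothvoss~\cite[Theorem 1]{LRR17}}]\label{thm:lrr}
There is an absolute constant $C_0$ with the following property. Suppose that $v_i\in\mathbb R^\nu$ and $\lambda_i\ge0$ satisfy $\sum_ie^{-\lambda_i^2/16}\le\nu/32$. Then one can compute in polynomial time a vector $\chi\in[-1,1]^\nu$ that has at least $\nu/2$ coordinates in $\{-1,1\}$ and satisfies $\langle v_i,\chi\rangle\le C_0\lambda_i\|v_i\|_2$ for all $i$.
\end{theorem}

\begin{definition}
A \emph{plan} for $S$ is a finite family of functions $g:S\to\mathbb R$ with tolerances $\lambda_g\ge0$ such that $\sum_ge^{-\lambda_g^2/16}\le n/640$. It has \emph{cost} at most $\Delta$ if every pattern $s$ has a representation
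\[
\one_{A_s}=\sum_gc_g\,g\qquad\text{with}\qquad\sum_g|c_g|\,\lambda_g\|g\|_2\le\Delta .
\]
\end{definition}

\begin{algorithm}[$\textsc{Reduce}(S,m)$, for $m\ge640$]\label{alg:reduce}
While $n=|S|>m$, perform the following round.
\begin{enumerate}
\item Construct a plan for $S$ as in Section~\ref{sec:plans}, and add the function $g\equiv1$ with tolerance $0$.
\item Put $\nu=\lfloor n/4\rfloor$, and group the $2\nu$ lightest sequences into pairs $(\tau_j,\tau_j')$.
\item For each $g$, define $v_g\in\mathbb R^\nu$ by $v_g(j)=w(\tau_j)g(\tau_j)-w(\tau'_j)g(\tau'_j)$. Apply Theorem~\ref{thm:lrr} to the vectors $\pm v_g$, with tolerances $\lambda_g$, to obtain $\chi$.
\item Choose one uniform sign $\sigma\in\{-1,1\}$. Multiply $w(\tau_j)$ by $1+\sigma\chi_j$ and $w(\tau'_j)$ by $1-\sigma\chi_j$, for every $j$. Delete the sequences of weight zero.
\end{enumerate}
\end{algorithm}

The full method applies \textsc{Reduce} to the empirical distribution of Lemma~\ref{lem:pool}, which we call the \emph{pool}.

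\subsection{Unbiased Pattern Frequency Estimator}

\begin{lemma}\label{lem:round}
A round of Algorithm~\ref{alg:reduce} produces a sample $S'$ of size at most $0.9n$, whose weights $w'$ satisfy $\E w'=w$. If the plan has cost at most $\Delta$, then for both choices of $\sigma$ and every pattern $s$,
\[
|\hat f_{S'}(s)-\hat f_S(s)|\le3C_0\Delta/n .
\]
\end{lemma}

\begin{proof}
Since $n\ge640$, we have $\nu\ge n/5$ and $2(1+n/640)\le n/160\le\nu/32$. So Theorem~\ref{thm:lrr} applies.

The new weights are nonnegative, and $\langle w'-w,g\rangle=\sigma\langle v_g,\chi\rangle$ for each $g$. Taking $g\equiv1$ shows that they sum to $1$. Each coordinate with $|\chi_j|=1$ deletes one sequence, so at least $\nu/2\ge n/10$ sequences are deleted. The identity $\E\sigma=0$ gives $\E w'=w$.

Every paired sequence has weight at most $2/n$, because at least $n/2$ sequences are as heavy. Thus $\|v_g\|_2\le2\sqrt2\,\|g\|_2/n$, and $|\langle w'-w,g\rangle|\le3C_0\lambda_g\|g\|_2/n$. Summing over the representation of $\one_{A_s}$ completes the proof.
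\end{proof}

The pool is unbiased, each round preserves the expected weights, and the number of rounds is bounded. Hence the final estimator has expectation $f(s)$ for every $s$.

\subsection{Constructing Plans of Low Cost}\label{sec:plans}

The first plan rests on a packing bound. Double counting alone would give $n\Lambda/u$ in the next lemma. The additional factor $1/\sqrt L$ is what allows us to meet the lower bound.

\begin{lemma}[Packing]\label{lem:pack}
Let $u>0$. Let $\mathcal F$ be a set of patterns with $|A_s|\ge u$ for all $s\in\mathcal F$, and $|A_s\triangle A_{s'}|\ge u$ for all distinct $s,s'\in\mathcal F$. Then $|\mathcal F|\le184\,nW/u$.
\end{lemma}

\begin{proof}
Put $\alpha(s)=|A_s|$. Since $|\mathcal F|=\sum_{\tau\in S}\sum_{s\in\mathcal F,\,s\subseteq\tau}1/\alpha(s)$, it suffices to bound each inner sum by $184W/u$. Fix $\tau$, and let $\mathcal P$ be the set of the $\Lambda$ patterns contained in it. For $s\in\mathcal P$, define
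\[
\beta(s)=\sum_{\tau'\in A_s}|\tau\setminus\tau'| .
\]
For $i\in\tau\setminus s$, write $s+i$ for $s\cup\{i\}\in\mathcal P$. Passing from $s$ to $s+i$ removes from the support exactly the sequences that miss $i$. Each $\tau'\in A_s$ is removed for exactly $|\tau\setminus\tau'|$ choices of $i$. Therefore
\begin{align}
\sum_{i\in\tau\setminus s}\big(\alpha(s)-\alpha(s+i)\big)&=\beta(s),\label{eq:first}\\
\sum_{i\in\tau\setminus s}\big(\beta(s)-\beta(s+i)\big)&=\sum_{\tau'\in A_s}|\tau\setminus\tau'|^2\ge\frac{\beta(s)^2}{\alpha(s)},\label{eq:second}
\end{align}
where the last step is the Cauchy--Schwarz inequality. Put $b=uL/16$. Every member of $\mathcal F\cap\mathcal P$ falls into one of three cases.

\emph{Case 1: $|\tau\setminus s|<L/4$.} For uniform $s\in\mathcal P$, the itemsets $X_1,\dots,X_h$ are independent. By~\eqref{eq:moments}, $|\tau\setminus s|$ has mean at least $L/3$ and variance at most $L/3$. Chebyshev's inequality leaves at most $48\Lambda/L$ patterns in this case. They contribute at most $48\Lambda/(Lu)$.

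\emph{Case 2: $|\tau\setminus s|\ge L/4$ and $\beta(s)<b$.} By~\eqref{eq:first}, fewer than $L/8$ choices of $i$ remove $u/2$ or more sequences. So more than $L/8$ patterns $s+i\in\mathcal P$ satisfy $|A_s\triangle A_{s+i}|<u/2$. By the triangle inequality, no pattern arises in this way from two members of $\mathcal F$. This case thus has at most $8\Lambda/L$ members, which contribute at most $8\Lambda/(Lu)$.

\emph{Case 3: $\beta(s)\ge b$.} Define $\psi(s)=1/(\beta(s)+b)$ on $\mathcal P$. This function takes values in $(0,1/b]$ and does not decrease when an element is added. By~\eqref{eq:second}, every $s$ in this case satisfies
\[
\sum_{i\in\tau\setminus s}\big(\psi(s+i)-\psi(s)\big)\ge\frac{\beta(s)^2}{\alpha(s)(\beta(s)+b)^2}\ge\frac1{4\alpha(s)} .
\]
We bound the sum of the left side over all of $\mathcal P$, as one bounds the total influence of a monotone Boolean function. That sum equals $\sum_{s\in\mathcal P}\psi(s)Z(s)$. Here $Z(s)$ is the number of ways to delete an element of $s$ and stay in $\mathcal P$, minus the number of ways to add one. Explicitly,
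\[
Z(s)=\sum_{p=1}^hZ_p,\qquad Z_p=2|X_p|-d-\one[\,|X_p|=1\,].
\]
For uniform $s\in\mathcal P$, the $Z_p$ are independent. They have mean zero, because additions and deletions are in bijection. By~\eqref{eq:moments}, $\E Z_p^2\le8d/3+2\le4d$, so $\E|Z|\le2\sqrt L$. The contribution of Case 3 is therefore at most
\[
4\cdot\frac{\Lambda}{b}\cdot2\sqrt L=\frac{128W}u .
\]
Since $\Lambda/L\le W$, the three contributions total at most $184W/u$.
\end{proof}

\begin{lemma}\label{lem:chain}
Every sample has a plan of cost $O(\sqrt W)$, computable in time $\operatorname{poly}(n,2^L)$.
\end{lemma}

\begin{proof}
Let $\mathcal A$ consist of the empty set and all supports, of which at most $n\Lambda$ are nonempty. Measure distance by the size of the symmetric difference. For $j\ge0$, put $u_j=2^{18-j}W$. Greedily choose a maximal subfamily $\mathcal N_j\subseteq\mathcal A$ that contains $\emptyset$ and has pairwise distances at least $u_j$. Stop at the first $j$ with $u_j\le1$, for which $\mathcal N_j=\mathcal A$. By Lemma~\ref{lem:pack}, $\mathcal N_j$ has at most $184\cdot2^{j-18}n$ nonempty members.

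For $j\ge1$, maximality gives each $A\in\mathcal N_j$ a parent $\pi_j(A)\in\mathcal N_{j-1}$ at distance less than $u_{j-1}$. The plan contains
\begin{itemize}
\item $\one_A$ with tolerance $0$, for each nonempty $A\in\mathcal N_0$;
\item $\one_A-\one_{\pi_j(A)}$ with tolerance $4\sqrt{2j}$, for each $j\ge1$ and each nonempty $A\in\mathcal N_j$.
\end{itemize}
It is a plan because
\[
\sum_ge^{-\lambda_g^2/16}\le\frac{184\,n}{2^{18}}\sum_{j\ge0}\Big(\frac2{e^2}\Big)^j\le\frac{368\,n}{2^{18}}\le\frac n{640}.
\]
Following parents writes each $\one_{A_s}$ as a sum with at most one function from each level. The cost is at most $\sum_{j\ge1}4\sqrt{2j\,u_{j-1}}=O(\sqrt W)$.
\end{proof}

The second plan preserves a low-dimensional space of functions exactly.

\begin{lemma}\label{lem:residual}
Let $U\subseteq\mathbb R^n$ be a subspace of dimension at most $n/1280$. If every $\one_{A_s}$ is within distance $2\eta\sqrt n$ of $U$, then $S$ has a plan of cost $O(\eta\sqrt{nL})$. Given $U$, it is computable in time $\operatorname{poly}(n,2^L)$.
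\end{lemma}

\begin{proof}
Take a basis of $U$, with tolerance $0$. For each of the at most $n\Lambda$ nonempty supports, add the component of its indicator orthogonal to $U$, with tolerance $4\sqrt{\ln(1280\Lambda)}=O(\sqrt L)$. Each of the two groups contributes at most $n/1280$ to $\sum_ge^{-\lambda_g^2/16}$. Each indicator is a combination of basis vectors plus one such component.
\end{proof}

The choice $U=\{0\}$ and $\eta=1$ is always allowed. To do better, we use the following polynomial. It is obtained by symmetrizing the rejection probability of the small-error search algorithm in~\cite{BCWZ99}.

\begin{theorem}[Buhrman, Cleve, de Wolf and Zalka~\cite{BCWZ99}]\label{thm:poly}
There is an absolute constant $C_1$ with the following property. For every integer $\kappa\ge1$ and every $y\in[1,\kappa]$, some real polynomial $P$ of degree at most $C_1\sqrt{\kappa y}$ satisfies $P(0)=1$ and $|P(j)|\le e^{-y}$ for $j=1,\dots,\kappa$.
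\end{theorem}

\begin{lemma}\label{lem:subspace}
There are absolute constants $c\in(0,1)$ and $L_0$ with the following property. Suppose that $L\ge L_0$ and $L^{1/3}\ln^2L\le\ln(1/\eps)\le L$. Put $\theta=c\sqrt t/\ln(e/t)$ and $\eta=\eps^{\theta/2}$. Then every sample admits a subspace $U$ of dimension at most $2/\eps$ that is within distance $2\eta\sqrt n$ of every $\one_{A_s}$. It is computable in time $\operatorname{poly}(n,2^L)$.
\end{lemma}

\begin{proof}
Put
\[
x=\ln(1/\eps),\qquad\mu=\ln(e/t)\ge1,\qquad y=\ln(1/\eta)=\frac{c\,x\sqrt t}{2\mu},\qquad\kappa=\Big\lceil\frac{12y}t\Big\rceil .
\]
Take $c\le1/6$, so that $y\le x/12\le L$. We have $x\sqrt t\ge\ln^3L$ and $\mu\le\ln(eL)$. Hence $y\ge\ln(4L)$ once $L_0$ is large enough in terms of $c$. In particular $y\le\kappa\le13y/t$.

Call a subset of $S$ \emph{large} if it has at least $\eta^2n$ elements. Given a family of at most $e^{3L}$ large sets, repeatedly choose a sequence that lies in the most sets not yet hit. Each choice hits at least an $\eta^2$ fraction of them. The whole family is therefore hit by at most $1+3L/\eta^2\le e^{3y}$ sequences.

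\emph{A forest of containers.} At most $\Lambda/\eta^2\le e^{3L}$ patterns have large support. Hit their supports in this way, and take the chosen sequences, viewed as sets, as the roots of a forest. For a node $Y$ and a pattern $s\subseteq Y$, let
\[
B(s,Y)=\{\tau\in A_s:|Y\setminus\tau|>\kappa\}.
\]
For each $Y$ there are at most $2^L$ such sets. Hit the large ones, and give $Y$ the child $Y\cap\tau$ for each chosen $\tau$. Every child has lost more than $\kappa$ elements, so the depth is at most $L/\kappa$. The number of nodes is at most
\[
2\exp\big(3y(1+L/\kappa)\big)\le2\exp(x/4+x/4)=2e^{x/2}.
\]

\emph{The subspace.} Put $\gamma=2C_1c$ and $r=\gamma x/\mu$, so that $C_1\sqrt{\kappa y}\le4C_1y/\sqrt t=r$. Let $U$ be spanned by the functions
\[
\tau\mapsto\one[\,|Y\setminus\tau|\le\kappa\,]\cdot\one[\,F\subseteq\tau\,],
\]
where $Y$ is a node, $F\subseteq Y$ and $|F|\le r$. Choose $c$ so small that $\gamma\le1$ and $\gamma(2+\ln(1/\gamma))\le1/2$. Then $r\le L$, each node contributes at most $(eL/r)^r$ functions, and
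\[
r\ln\frac{eL}r=\frac{\gamma x}\mu\Big(\mu+\ln\mu+\ln\frac1\gamma\Big)\le\frac x2 .
\]
Thus $\dim U\le2e^x=2/\eps$.

\emph{Approximation.} If $A_s$ is not large, then $\one_{A_s}$ is within $\eta\sqrt n$ of $0$. Otherwise some root contains $s$. Whenever $s\subseteq Y$ and $B(s,Y)$ is large, some child of $Y$ also contains $s$. We therefore reach a node $Y\supseteq s$ for which $B(s,Y)$ is not large. With $P$ from Theorem~\ref{thm:poly}, define
\[
g_s(\tau)=\one[\,|Y\setminus\tau|\le\kappa\,]\cdot P(|s\setminus\tau|).
\]
The second factor is a polynomial of degree at most $r$ in the variables $\one[i\in\tau]$ with $i\in Y$. Hence $g_s\in U$.

If $|Y\setminus\tau|\le\kappa$, then $|s\setminus\tau|\le\kappa$, so $|g_s(\tau)-\one_{A_s}(\tau)|\le\eta$. On the remaining sequences, the two functions differ only on $B(s,Y)$, where they differ by $1$. Consequently $\|g_s-\one_{A_s}\|_2^2\le2\eta^2n$.
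\end{proof}

\subsection{Bounding the Sample Size}

Let $C$ be a sufficiently large absolute constant, and let $\theta$ be as in Lemma~\ref{lem:subspace}. Define
\[
m_1=\frac{C\sqrt W}\eps,\qquad m_2=\frac{CL}{\eps^2},\qquad
m_3=\begin{cases}CL\,\eps^{-2+\theta}&\text{if }L^{1/3}\ln^2L\le\ln(1/\eps)\le L,\\ \infty&\text{otherwise,}\end{cases}
\]
and put $m(\eps)=\min\{m_1,m_2,m_3\}$.

\begin{theorem}\label{thm:reduce}
For every sample $S$ and every $0<\eps<1$, $\textsc{Reduce}(S,m(\eps))$ runs in time $\operatorname{poly}(|S|,2^L)$ with suitable plans. For every outcome of its random choices, it changes each estimate by at most $\eps/2$.
\end{theorem}

\begin{proof}
Write $m=m(\eps)$. The sizes $n_1,n_2,\dots$ at the start of the rounds all exceed $m$, and $n_{i+1}\le0.9n_i$. So there are $O(\log|S|)$ rounds, and
\[
\sum_i\frac1{n_i}\le\frac{10}m,\qquad\sum_i\frac1{\sqrt{n_i}}\le\frac{20}{\sqrt m}.
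\]
We add up the errors given by Lemma~\ref{lem:round}.

If $m=m_1$, use Lemma~\ref{lem:chain} in every round. The total error is $O(\sqrt W/m)$.

If $m=m_2$, use Lemma~\ref{lem:residual} with $U=\{0\}$ and $\eta=1$. The total error is $O(\sqrt{L/m})$. The same plan serves if $m=m_3$ and $L<L_0$, since then $\eps^\theta\ge e^{-L_0}$.

If $m=m_3$ and $L\ge L_0$, use Lemma~\ref{lem:residual} with the subspace of Lemma~\ref{lem:subspace}. This is allowed because $n_i>m\ge C/\eps\ge1280\dim U$. The total error is $O(\eps^{\theta/2}\sqrt{L/m})$.

In each case the error is at most $\eps/2$ when $C$ is large enough.
\end{proof}

\begin{theorem}[Main theorem]\label{thm:main}
Let $G$ be a database graph whose transactions have at most $d\ge2$ items. Let $l\ge1$, $L=d(l+1)$ and $0<\eps,\delta<1$. In expected time $\operatorname{poly}(|G|,2^L,1/\eps,\ln(1/\delta))$, the draw-and-reduce method returns a sample $S_l$ with the following properties.
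\begin{enumerate}
\item[(i)] Every pattern $s$ satisfies $\E\hat f_{S_l}(s)=f(s)$.
\item[(ii)] With probability at least $1-\delta$, all patterns satisfy $|\hat f_{S_l}(s)-f(s)|\le\eps$.
\item[(iii)] The size always satisfies
\[
|S_l|\le C\min\left\{\frac{(2^d-1)^{(l+1)/2}}{L^{1/4}\,\eps},\ \frac L{\eps^2}\right\}.
\]
\item[(iv)] If $L^{1/3}\ln^2L\le\ln(1/\eps)\le L$, then also $|S_l|\le CL\,\eps^{-2+c\sqrt t/\ln(e/t)}$, where $t=\ln(1/\eps)/L$.
\end{enumerate}
Here $C$ and $c$ are positive absolute constants.
\end{theorem}

\begin{proof}
Draw the pool of Lemma~\ref{lem:pool} and apply \textsc{Reduce} with $m=m(\eps)$. Part (i) follows from Lemma~\ref{lem:round}. The pool has error at most $\eps/2$ with probability at least $1-\delta$, and Theorem~\ref{thm:reduce} adds at most $\eps/2$. This gives (ii). Parts (iii) and (iv) restate $|S_l|\le m(\eps)$.
\end{proof}

Throughout the range of (iv), the saving over $L/\eps^2$ is a factor $\exp(\Omega(\ln^2L))$. For constant $t$ it is a fixed power of $1/\eps$. For $t\ge1$, part (iii) gives $|S_l|\le C\eps^{-3/2}$, because $\sqrt W\le e^{L/2}$.

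\begin{corollary}\label{cor:opt}
If $d\ge2$, $l\ge1$ and $\eps\le(2L)^{-L}$, then, with absolute implied constants,
\[
m^*(d,l,\eps)=\Theta\left(\frac{(2^d-1)^{(l+1)/2}}{(d(l+1))^{1/4}\,\eps}\right).
\]
Moreover, along any sequence of parameters with $\ln(1/\eps)/\ln L\to\infty$, we have $m^*=\eps^{-2+o(1)}$ if and only if $t\to0$.
\end{corollary}

\begin{proof}
The first claim combines Theorems~\ref{thm:lower}(i) and~\ref{thm:main}(iii). For the second, note that $CL=\eps^{-o(1)}$. If $t\to0$, apply Theorem~\ref{thm:lower}(ii) and the bound $CL/\eps^2$.

Otherwise, pass to a subsequence on which $t\ge t_0>0$. The terms with $t\ge1$ have $m^*\le C\eps^{-3/2}$. Along the terms with $t_0\le t\le1$ we have $L\to\infty$, so Theorem~\ref{thm:main}(iv) eventually applies. It keeps the exponent bounded away from $2$.
\end{proof}

On an acyclic graph, the reduction can be carried out along the edges, without any independent draws.

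\begin{theorem}\label{thm:dag}
If $G$ is acyclic, a sample satisfying parts (i), (iii) and (iv) of Theorem~\ref{thm:main} can be computed in time $\operatorname{poly}(|G|,2^L,1/\eps)$ so that it is always $\eps$-accurate.
\end{theorem}

\begin{proof}
For $1\le j\le h$, let $D_{j,v}$ be the set of sequences of $j$ transactions on paths ending at $v$. We ignore empty sets $D_{j,v}$. Since $G$ is acyclic, $|D_{j,v}|=|\mathcal T_v|\sum_{(u,v)\in E}|D_{j-1,u}|$ for $j\ge2$. A uniform element of $D_{j,v}$ is obtained by choosing an in-neighbor $u$ in proportion to $|D_{j-1,u}|$, choosing a uniform element of $D_{j-1,u}$, and appending a uniform element of $\mathcal T_v$.

Let $S_{1,v}$ be the uniform distribution on $\mathcal T_v$. For $j\ge2$, write down explicitly the distribution just described, with $S_{j-1,u}$ in place of the uniform distribution on $D_{j-1,u}$. Apply Theorem~\ref{thm:reduce} to it, with $j$ in place of $h$ and $\eps/h$ in place of $\eps$. Call the result $S_{j,v}$. Its size is $O(h\sqrt W/\eps)$, since $(2^d-1)^j/\sqrt{dj}$ increases with $j$.

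Before this reduction, the error on $\langle X_1,\dots,X_j\rangle$ is a convex combination of errors on $\langle X_1,\dots,X_{j-1}\rangle$, multiplied by a number in $[0,1]$. By induction, $S_{j,v}$ has error at most $j\eps/(2h)$ relative to $D_{j,v}$.

Finally, mix the samples $S_{h,v}$ in proportion to $|D_{h,v}|$, and apply Theorem~\ref{thm:reduce} with parameter $\eps$. The total error is at most $\eps$. The mixing steps are linear and the reductions preserve expected weights, so the estimator is unbiased.
\end{proof}

\section{Conclusion}\label{sec:con}

We have shown that all sequential pattern frequencies in a database graph can be estimated, without bias, from $O(\sqrt W/\eps)$ weighted sequences, and that this size is optimal at high accuracy. We also obtained savings over independent sampling long before $1/\eps$ becomes exponential in $L$.

The improvement concerns the sample that is stored and mined. Constructing it costs more than independent sampling, and on graphs with cycles our method still draws a pool of size quadratic in $1/\eps$. The constants are large, and we make no experimental claims. The optimal size at moderate accuracy remains open: for small constant $t$, our bounds place the gap between its exponent and $2$ between $\Omega(\sqrt t/\ln(1/t))$ and $O(1/\ln(1/t))$.

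\begin{thebibliography}{99}\small
\bibitem{AS95} R. Agrawal, R. Srikant. Mining sequential patterns. ICDE, 1995.
\bibitem{AYZ95} N. Alon, R. Yuster, U. Zwick. Color-coding. J. ACM 42, 1995.
\bibitem{AR02} V. Arvind, V. Raman. Approximation algorithms for some parameterized counting problems. ISAAC, 2002.
\bibitem{BFS86} L. Babai, P. Frankl, J. Simon. Complexity classes in communication complexity theory. FOCS, 1986.
\bibitem{BF81} J. Beck, T. Fiala. ``Integer-making'' theorems. Discrete Appl. Math. 3, 1981.
\bibitem{EASE03} H. Br\"onnimann, B. Chen, M. Dash, P. Haas, P. Scheuermann. Efficient data reduction with EASE. KDD, 2003.
\bibitem{BCWZ99} H. Buhrman, R. Cleve, R. de Wolf, C. Zalka. Bounds for small-error and zero-error quantum algorithms. FOCS, 1999.
\bibitem{CP10} A. Campagna, R. Pagh. On finding frequent patterns in event sequences. arXiv:1010.2358, 2010.
\bibitem{CPS09} V. Chakaravarthy, V. Pandit, Y. Sabharwal. Analysis of sampling techniques for association rule mining. ICDT, 2009.
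\bibitem{DKR25} I. Diakonikolas, D. Kane, L. Ren. Faster algorithms for agnostically learning disjunctions and their implications. COLT, 2025.
\bibitem{GFL26} S. Guo, E. X. Fang, J. Lu. Vector balancing via directional total variation. arXiv:2609.11189, 2026.
\bibitem{KRSU10} S. Kasiviswanathan, M. Rudelson, A. Smith, J. Ullman. The price of privately releasing contingency tables and the spectra of random matrices with correlated rows. STOC, 2010.
\bibitem{LCW18} M. Lei, L. Chu, Z. Wang. Mining top-$k$ sequential patterns in database graphs: a new challenging problem and a sampling-based approach. arXiv:1805.03320, 2018.
\bibitem{Lei20} M. Lei, L. Chu, Z. Wang, J. Pei, C. He, X. Zhang, B. Fang. Mining top-$k$ sequential patterns in transaction database graphs. World Wide Web 23, 2020.
\bibitem{LRR17} A. Levy, H. Ramadas, T. Rothvoss. Deterministic discrepancy minimization via the multiplicative weight update method. IPCO, 2017. arXiv:1611.08752.
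\bibitem{LLS01} Y. Li, P. Long, A. Srinivasan. Improved bounds on the sample complexity of learning. J. Comput. Syst. Sci. 62, 2001.
\bibitem{LMTU16} E. Liberty, M. Mitzenmacher, J. Thaler, J. Ullman. Space lower bounds for itemset frequency sketches. PODS, 2016.
\bibitem{LM15} S. Lovett, R. Meka. Constructive discrepancy minimization by walking on the edges. SIAM J. Comput. 44, 2015.
\bibitem{Mat95} J. Matou\v{s}ek. Tight upper bounds for the discrepancy of half-spaces. Discrete Comput. Geom. 13, 1995.
\bibitem{MNT20} J. Matou\v{s}ek, A. Nikolov, K. Talwar. Factorization norms and hereditary discrepancy. Int. Math. Res. Not., 2020.
\bibitem{MWW93} J. Matou\v{s}ek, E. Welzl, L. Wernisch. Discrepancy and approximations for bounded VC-dimension. Combinatorica 13, 1993.
\bibitem{NSS95} M. Naor, L. Schulman, A. Srinivasan. Splitters and near-optimal derandomization. FOCS, 1995.
\bibitem{Pei01} J. Pei et al. PrefixSpan: mining sequential patterns efficiently by prefix-projected pattern growth. ICDE, 2001.
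\bibitem{PRUV10} A. Pietracaprina, M. Riondato, E. Upfal, F. Vandin. Mining top-$K$ frequent itemsets through progressive sampling. Data Min. Knowl. Discov. 21, 2010.
\bibitem{RR20} V. Reis, T. Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. SODA, 2020.
\bibitem{RU14} M. Riondato, E. Upfal. Efficient discovery of association rules and frequent itemsets through sampling with tight performance guarantees. ACM Trans. Knowl. Discov. Data 8, 2014.
\bibitem{STV20} D. Santoro, A. Tonon, F. Vandin. Mining sequential patterns with VC-dimension and Rademacher complexity. Algorithms 13, 2020.
\bibitem{San} Santosh Ravi Kiran P. Sampling for top-$K$ frequent itemsets. Report, Indian Institute of Science.
\bibitem{SRZ20} S. Servan-Schreiber, M. Riondato, E. Zgraggen. ProSecCo: progressive sequence mining with convergence guarantees. Knowl. Inf. Syst. 62, 2020.
\bibitem{SS12} D. Spielman, N. Srivastava. An elementary proof of the restricted invertibility theorem. Israel J. Math. 190, 2012.
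\bibitem{Toi96} H. Toivonen. Sampling large databases for association rules. VLDB, 1996.
\end{thebibliography}

\end{document}
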